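# The stochastic proximal point method with pairwise independent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the almost sure weak convergence of the stochastic proximal point method in Hadamard spaces, recently proved by Pischke for independent samples, persists if the samples are only pairwise independent. For finite sums, and more generally for integrands that are affine in a square-integrable Hilbert space valued sample, it does under the Rademacher–Menshov condition $\sum\lambda_n^2\log^2 n<+\infty$. This condition is exact for nonincreasing steps. Moreover, one null set then serves all spaces, objectives and starting points, and over the affine class this conclusion requires the same condition even for independent samples. For general integrands the answer is negative: for every $k$ and every nonsummable sequence of steps, we construct a $1$-Lipschitz convex integrand on a product of cones over spherical buildings, and $k$-wise independent samples, for which the iterates are almost surely unbounded.

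## 1. Introduction

### 1.1. Background and motivation

A basic task of stochastic approximation is to minimize a mean
$$F(x):=\int f(e,x)\,d\mu(e)$$
of convex functions with access only to samples from $\mu$. The stochastic proximal point method does so by taking one proximal step for each sampled function. It was studied over linear spaces by Bertsekas [8], Bianchi [9] and Asi and Duchi [2], among others. Bačák [4, 5] extended it to Hadamard spaces and proved convergence under local compactness. Solving two problems from [6], Pischke [19] recently proved weak convergence in all separable Hadamard spaces, both for general integrands and for finite sums.

The simplest instance of the method computes a running average, so these theorems are relatives of the strong law of large numbers. By Etemadi's theorem [12], that law needs only pairwise independence. We ask whether the same is true of Pischke's theorems.

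The proof in [19] rests on supermartingale convergence and on Kolmogorov's two-series theorem, and neither is available here. For example, let $U_0,U_1,\dots$ be independent and uniform in $\mathbb Z/N\mathbb Z$, and for $n\ge1$ let $r_n$ be the sum of those $U_i$ for which the $i$-th binary digit of $n$ is $1$. The $r_n$ are uniform and pairwise independent, yet $r_n$ is determined by its predecessors unless $n$ is a power of two.

### 1.2. Main results and related work

Let $X$ be a Hadamard space and $(E,\mathcal E,\mu)$ a complete probability space. Let $f$ be a normal convex integrand on $E\times X$, i.e. jointly measurable, and proper, convex and lower semicontinuous (lsc) in the second variable. Given $x_0\in X$, steps $\lambda_n>0$ and random variables $\xi_1,\xi_2,\dots$ with distribution $\mu$, the method is
$$x_{n+1}:=\operatorname*{argmin}_{y\in X}\Big\{f(\xi_{n+1},y)+\frac1{2\lambda_n}d^2(x_n,y)\Big\}.\tag{SPPA}$$
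The usual assumptions are
$$\sum_n\lambda_n=+\infty,\qquad\sum_n\lambda_n^2<+\infty,\tag{A1}$$
and, for some $L\in L^2(\mu)$ and $p\in X$, all $x,y\in X$ and almost all $e$,
$$f(e,x)-f(e,y)\le L(e)(1+d(x,p))\,d(x,y).\tag{A2}$$

**Theorem 1.1** (Pischke [19]). *Let $X$ be separable and let $F$ be proper with a minimizer. Assume (A1) and (A2), and let the $\xi_n$ be independent. Then $(x_n)$ a.s. converges weakly to a random minimizer of $F$.*

If $\mu$ is uniform on $\{1,\dots,N\}$, then (SPPA) is the splitting method with random order for the sum of the functions $f_i:=f(i,\cdot)$. Here our question is decided by the condition
$$\sum_n\lambda_n^2\log^2(n+2)<+\infty\tag{RM}$$
from the Rademacher–Menshov theorem on orthogonal series (see e.g. [18]). It holds for all the standard steps $\lambda_n=(n+1)^{-a}$ with $1/2<a\le1$.

**Theorem 1.2.** *Assume (A1).*

1. *Assume (RM), and let the $\xi_n$ be pairwise independent and uniform on $\{1,\dots,N\}$. Then there is an event of probability one on which the following holds. For every Hadamard space $X$, all convex $f_1,\dots,f_N:X\to\mathbb R$ that satisfy (A2) and whose mean $F$ has a minimizer, and every $x_0\in X$, the sequence $(x_n)$ converges weakly to a minimizer of $F$, and $F(x_n)\to\min F$.*
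2. *If $(\lambda_n)$ is nonincreasing and violates (RM), there are two linear functions on $\mathbb R$ with sum zero, and pairwise independent uniform indices, for which $(x_n)$ diverges a.s.*

In particular, the indices $r_n$ above yield a convergent method whose first $n$ steps use only $O(\log n)$ random symbols.

For general integrands, no finite degree of independence suffices, however the steps are chosen.

**Theorem 1.3.** *Let $k\ge2$ and $\sum_n\lambda_n=+\infty$. There are a separable Hadamard space $X$, a countable probability space $(E,\mu)$, convex $1$-Lipschitz functions $f(e,\cdot)$ whose mean has a unique minimizer, and $k$-wise independent samples with distribution $\mu$, such that a.s. $(x_n)$ is unbounded for every $x_0$.*

This is a nonlinear phenomenon: no such statement holds over Hilbert spaces (Remark 3.7).

The positive result extends well beyond finite sums. Let $E$ be a Borel subset of a separable Hilbert space $K$, and let $\mu$ have a finite second moment. An *affine problem* consists of a Hadamard space $X$ and an integrand
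$$f(e,x)=\varphi(x)+\langle e,\Psi(x)\rangle,\qquad\varphi:X\to\mathbb R,\quad\Psi:X\to K,$$
such that $f(e,\cdot)$ is convex for each $e\in E$, the mean $F$ has a minimizer, and for some $L>0$ and $p\in X$,
$$|\varphi(x)-\varphi(y)|+\|\Psi(x)-\Psi(y)\|\le L\big(1+\max\{d(x,p),d(y,p)\}\big)\,d(x,y).\tag{A3}$$
Examples include finite sums, additive noise $\varphi(x)-\langle e,x\rangle$ over Hilbert spaces, and least squares problems whose data have fourth moments.

**Theorem 1.4.** *Assume (A1) and (RM), and let the $\xi_n$ be pairwise independent with a distribution $\mu$ as just described. Then there is an event of probability one on which, for every affine problem and every $x_0$, the sequence $(x_n)$ converges weakly to a minimizer of $F$, and $F(x_n)\to\min F$.*

Thus the problem may be chosen after the whole sample path has been revealed. For this conclusion, full independence does not allow any weakening of (RM).

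**Theorem 1.5.** *Let $(\lambda_n)$ be nonincreasing, satisfy (A1) and violate (RM). There is a symmetric distribution $\mu$ on the unit sphere of a separable Hilbert space $X$ with the following property. For almost every sequence of independent samples from $\mu$, there is a closed convex set $S\ni0$ such that the iterates for*
$$f(e,x)=\operatorname{dist}(x,S)-\langle e,x\rangle,\qquad x_0=0,$$
*are unbounded.*

Each of these problems, taken on its own, satisfies the hypotheses of Theorem 1.1. So the null set in that theorem must depend on the problem, even within this small class.

To our knowledge, the earlier results on almost sure convergence of (SPPA), including [2, 5, 9, 17, 19, 20], all control the next sample conditionally on the past. The pathwise method of Kushner and Clark [16] (see also [7]) avoids conditioning, but it describes limit sets of precompact trajectories and does not by itself give convergence to a point. For additive noise, Rockafellar's pathwise theorem [21] requires $\sum\lambda_n\|\xi_{n+1}\|<+\infty$.

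Our main tool is a deterministic estimate (Lemma 3.3). Convexity bounds the quadratic oscillation of the trajectory by the accumulated sampling error. A dyadic expansion in turn bounds that error by the square root of the oscillation, and the two bounds close. The expansion is the classical construction of Young's integral [23], here with a driving path measured in a norm of the critical Besov type $B^{1/2}_{2,1}$; compare Friz and Seeger [13]. Lemma 3.1 adapts the dyadic argument of Rademacher and Menshov, and Theorem 1.2(2) is a short consequence of a theorem of Tandori [22]. Theorem 1.3 combines Joffe's polynomial construction of $k$-wise independent variables [14] with sums of Busemann functions on buildings, as studied by Kapovich, Leeb and Millson [15].

We leave two questions open. One is the exact step size condition for general integrands over Hilbert spaces. The other is whether (RM) can be weakened in Theorem 1.2(1) when the indices are fully independent.

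## 2. Preliminaries

We refer to [3, 10] for Hadamard spaces, i.e. complete CAT(0) spaces. In such a space, $d^2(\cdot,y)$ is convex along geodesics. For a proper convex lsc function $g$, we write $\operatorname{prox}^g_\lambda(x)$ for the unique minimizer of $g+d^2(x,\cdot)/(2\lambda)$.

**Lemma 2.1** ([3, Lemma 2.2.23]). *If $x^+=\operatorname{prox}^g_\lambda(x)$, then for all $y\in X$,*
$$d^2(x^+,y)-d^2(x,y)\le2\lambda\,(g(y)-g(x^+)).$$

Taking $y=x$ shows that $d(x,x^+)\le2\lambda\ell$ if $g$ is $\ell$-Lipschitz on the geodesic from $x$ to $x^+$.

The asymptotic center of a bounded sequence $(x_n)$ is the unique minimizer of $\limsup_n d(x_n,\cdot)$. A bounded sequence *converges weakly* to $z$ if $z$ is the asymptotic center of each of its subsequences. Bounded sequences have weakly convergent subsequences, and convex lsc functions are weakly lsc [3, Chapter 3]. We use the following standard form of Opial's argument.

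**Lemma 2.2.** *Let $F$ be convex and lsc with a minimizer. If $F(x_n)\to\min F$ and $d(x_n,z)$ converges for each minimizer $z$, then $(x_n)$ converges weakly to a minimizer.*

*Proof.* The sequence is bounded and its weak cluster points are minimizers. Two distinct cluster points $z,z'$ would satisfy both $\lim d(x_n,z)<\lim d(x_n,z')$ and the reverse inequality. So there is just one, $z$. Every subsequence has a further subsequence with asymptotic center $z$. As $d(x_n,z)$ converges, $z$ is also the asymptotic center of the subsequence itself. ∎

For a compact interval $I$, let $\mathcal D_j(I)$ consist of the $2^j$ closed intervals obtained by bisecting $j$ times. These are the *dyadic subintervals* of $I$. We write $I_-$ and $I_+$ for the left and right halves of $I$. Given a step function $\zeta$ with values in $K$, set
$$w(I):=\Big\|\int_I\zeta_t\,dt\Big\|,\qquad\rho(I):=\sum_{j\ge0}\Big(\sum_{J\in\mathcal D_j(I)}w(J)^2\Big)^{1/2}.$$

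## 3. Main results

### 3.1. Key lemmas

We work in the setting of Theorem 1.4. Put $\bar e:=\int e\,d\mu$ and $t_n:=\sum_{i<n}\lambda_i$, and let $\zeta_t:=\xi_{n+1}-\bar e$ for $t\in[t_n,t_{n+1})$. For $m\ge0$, define
$$B_m:=[t_{2^m},t_{2^{m+1}}],\qquad\theta_m:=\sum_{2^m\le n<2^{m+1}}\lambda_n^2(1+\|\xi_{n+1}\|)^2,$$
$$\delta_m:=w(B_m)+\rho(B_m)^2+\theta_m.$$
These quantities depend only on the steps and the samples. Probability enters the proof of Theorem 1.4 only through the next lemma.

**Lemma 3.1.** *We have $\sum_m\delta_m<+\infty$ a.s.*

*Proof.* Let $\sigma^2:=\int\|e-\bar e\|^2d\mu$ and $Q_m:=\sum_{2^m\le n<2^{m+1}}\lambda_n^2$. By (RM), $\sum(m+1)^2Q_m<+\infty$. Pairwise independence gives
$$\mathbb E\,w(J)^2=\sigma^2\sum_n|J\cap[t_n,t_{n+1}]|^2.$$
The sum of this over $J\in\mathcal D_j(B_m)$ is at most $\sigma^2Q_m$. It is also at most
$$\sigma^2\sum_J|J|^2=\sigma^22^{-j}|B_m|^2\le\sigma^22^{m-j}Q_m.$$
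By Minkowski's inequality,
$$\big(\mathbb E\,\rho(B_m)^2\big)^{1/2}\le\sigma\sqrt{Q_m}\sum_{j\ge0}\min\{1,2^{(m-j)/2}\}\le\sigma(m+4)\sqrt{Q_m}.$$
Further, $\mathbb E\,w(B_m)\le\sigma\sqrt{Q_m}\le\sigma\big((m+1)^2Q_m+(m+1)^{-2}\big)$, and $\mathbb E\,\theta_m$ is a constant multiple of $Q_m$. Hence $\sum\mathbb E\,\delta_m<+\infty$. ∎

Next we pass from the iterates to their geodesic interpolation.

**Lemma 3.2.** *Let $g:X\to\mathbb R$ be convex and lsc. Let $v:[0,\lambda]\to X$ be the constant speed geodesic from $x$ to $x^+=\operatorname{prox}^g_\lambda(x)$, and let $g$ be $\ell$-Lipschitz on its image. Then for $0\le s\le t\le\lambda$ and $y\in X$,*
$$\tfrac12d^2(v_t,y)-\tfrac12d^2(v_s,y)\le\int_s^t\big(g(y)-g(v_r)+2\ell^2\lambda\big)\,dr.$$

*Proof.* We may assume $s<t$. For $s>0$ and $u\in X$, we have
$$\frac{d^2(x,u)}{\lambda}\le\frac{d^2(x,v_s)}{s}+\frac{d^2(v_s,u)}{\lambda-s},$$
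with equality at $u=x^+$. This gives the resolvent identity $x^+=\operatorname{prox}^g_{\lambda-s}(v_s)$, which is trivial for $s=0$.

By Lemma 2.1, the convex function $r\mapsto\frac12d^2(v_r,y)$ therefore has difference quotient at most $g(y)-g(x^+)$ over $[s,\lambda]$, and hence also over $[s,t]$. Finally, $g(v_r)-g(x^+)\le\ell\,d(x,x^+)\le2\ell^2\lambda$. ∎

The following estimate takes the place of conditional expectations.

**Lemma 3.3.** *Let $B$ be a compact interval, $\zeta:B\to K$ a step function and $v:B\to X$ a Lipschitz curve. Let $\psi:B\to K$ satisfy $\|\psi_s-\psi_t\|\le\ell\,d(v_s,v_t)$ for some $\ell>0$. Let $\beta\ge0$ be continuous and $\varepsilon\ge0$ integrable on $B$, and suppose that for all $s\le t$ in $B$,*
$$\tfrac12d^2(v_s,v_t)\le(t-s)\beta_s+\int_s^t\varepsilon_r\,dr+\Big|\int_s^t\langle\zeta_r,\psi_r-\psi_s\rangle\,dr\Big|.\tag{1}$$
*Put $A:=\int_B(\beta+\varepsilon)$, $\rho:=\rho(B)$ and $\Gamma:=3\ell\rho\sqrt A+7\ell^2\rho^2$. If $c\in K$ and $\|\psi-c\|\le\Delta$ on $B$, then*
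$$\Big|\int_B\langle\zeta,\psi-c\rangle\Big|\le\Gamma+w(B)\Delta,\qquad\Big|\int_s^t\langle\zeta,\psi-c\rangle\Big|\le\Gamma+2\rho\Delta\quad\text{for all }[s,t]\subseteq B.$$

*Proof.* Replacing $(\zeta,\psi,c)$ by $(\ell\zeta,\psi/\ell,c/\ell)$, we may assume $\ell=1$. For a dyadic subinterval $I$ of $B$, let $s_I$ be the leftmost minimizer of $\beta$ on $I$. Note that $s_I\in\{s_{I_-},s_{I_+}\}$. Define
$$D(I):=d\big(v(s_{I_-}),v(s_{I_+})\big),\qquad w^*(I):=2\sum_{j\ge0}\max_{J\in\mathcal D_j(I)}w(J),$$
$$\Xi(I):=\sum_{j\ge0}\sum_{J\in\mathcal D_j(I)}\max\{w(J_-),w(J_+)\}\,D(J).$$
The sums are finite, since $w(J)$ and $D(J)$ are $O(|J|)$.

We first bound the integrals in terms of $\Xi$. The sums $\sum_{J\in\mathcal D_j(I)}\langle\int_J\zeta,\psi(s_J)\rangle$ tend to $\int_I\langle\zeta,\psi\rangle$ as $j\to\infty$. When $J$ is bisected, one half keeps the point $s_J$, so the contribution of $J$ changes by at most $\max\{w(J_-),w(J_+)\}D(J)$. Therefore
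$$\Big|\int_I\langle\zeta,\psi-\psi(s_I)\rangle\Big|\le\Xi(I).\tag{2}$$
If $[s,t]\subseteq I$, the maximal dyadic subintervals of $I$ contained in $[s,t]$ do not overlap and cover $(s,t)$. There are at most two of each length. Applying (2) to each of them gives, for every $c\in K$,
$$\Big|\int_s^t\langle\zeta,\psi-c\rangle\Big|\le\Xi(I)+w^*(I)\max_{r\in[s,t]}\|\psi_r-c\|.\tag{3}$$

We next bound $D$ in terms of $\Xi$. Let $s:=s_{I_-}$ and $M:=\max\{d(v_s,v_t):t\in I,\ t\ge s\}$. Then $D(I)\le M$, and $|I|\beta_s\le2\int_I\beta$ by the choice of $s$. Using (1), and (3) with $c=\psi_s$, we get
$$\tfrac12M^2\le2\int_I(\beta+\varepsilon)+\Xi(I)+w^*(I)M.$$
Since $w^*(I)M\le w^*(I)^2+M^2/4$, it follows that
$$D(I)^2\le8\int_I(\beta+\varepsilon)+4\,\Xi(I)+4\,w^*(I)^2.$$

Sum this over $I\in\mathcal D_i(B)$, and write $\Xi:=\Xi(B)$. We have $\sum_I\Xi(I)\le\Xi$, and Minkowski's inequality gives $(\sum_Iw^*(I)^2)^{1/2}\le2\rho$. Thus, for every $i$,
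$$\sum_{I\in\mathcal D_i(B)}D(I)^2\le8A+4\,\Xi+16\rho^2.$$
Applying the Cauchy–Schwarz inequality on each level in the definition of $\Xi$ now yields
$$\Xi\le\rho\,(8A+4\,\Xi+16\rho^2)^{1/2}.$$
Hence $(\Xi-2\rho^2)^2\le8A\rho^2+20\rho^4$, and so $\Xi\le\Gamma$. The claims follow from (2) and (3) with $I=B$. ∎

### 3.2. Derivation of the convergence results

*Proof of Theorem 1.4.* By Lemma 3.1, it suffices to consider a sample path with $\sum\delta_m<+\infty$. Fix an affine problem, a starting point and a minimizer $z$. After enlarging $L$, we may take $p=z$ in (A3). Constants $C$ below do not depend on $m$.

Let $v:[0,\infty)\to X$ be the piecewise geodesic curve with $v(t_n)=x_n$ and constant speed on each $[t_n,t_{n+1}]$. Put
$$\beta_t:=F(v_t)-\min F,\qquad R_m:=1+\max_{t\in B_m}d(v_t,z).$$
On the closed ball of radius $R_m-1$ about $z$, the map $\Psi$ is $LR_m$-Lipschitz and $f(e,\cdot)$ is $LR_m(1+\|e\|)$-Lipschitz. For $t\in[t_n,t_{n+1})\subseteq B_m$, set
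$$\varepsilon_t:=2L^2R_m^2(1+\|\xi_{n+1}\|)^2\lambda_n,$$
so that $\int_{B_m}\varepsilon=2L^2R_m^2\theta_m$. For such $t$ we have $f(\xi_{n+1},\cdot)=F+\langle\zeta_t,\Psi\rangle$. Summing Lemma 3.2 over the steps gives, for $t_1\le s\le t$ and $y\in X$,
$$\tfrac12d^2(v_t,y)-\tfrac12d^2(v_s,y)+\int_s^t\beta\le(t-s)(F(y)-\min F)+\int_s^t\varepsilon+|Z_{s,t}(y)|,\tag{4}$$
where $Z_{s,t}(y):=\int_s^t\langle\zeta_r,\Psi(v_r)-\Psi(y)\rangle\,dr$.

With $y=v_s$, this implies (1) on $B_m$ for $\psi=\Psi\circ v$ and $\ell=LR_m$. So Lemma 3.3 applies. Its quantities $A_m=\int_{B_m}(\beta+\varepsilon)$ and $\Gamma_m$ satisfy
$$\Gamma_m\le\tfrac12A_m+12L^2R_m^2\,\rho(B_m)^2.\tag{5}$$

We first show that $v$ is bounded. Let $u_m:=1+d^2(x_{2^m},z)$. We use (4) with $y=z$, together with (5) and Lemma 3.3 for $c=\Psi(z)$ and $\Delta=LR_m^2$. Taking $[s,t]=B_m$ gives
$$u_{m+1}+A_m\le u_m+C\delta_mR_m^2.\tag{6}$$
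Taking $s=t_{2^m}$ and an arbitrary $t\in B_m$ gives
$$1+d^2(v_t,z)\le u_m+A_m+C\big(\delta_m+\sqrt{\delta_m}\big)R_m^2.$$
Bounding $A_m$ by (6), we obtain $R_m^2\le4u_m+C(\delta_m+\sqrt{\delta_m})R_m^2$. Hence $R_m^2\le8u_m$ for large $m$, and then (6) becomes
$$u_{m+1}+A_m\le(1+C\delta_m)u_m.$$
Consequently $(u_m)$ and $(R_m)$ are bounded and $\sum A_m<+\infty$. By (5), also $\sum\Gamma_m<+\infty$.

Now let $Y\subseteq X$ be bounded, and let $\Delta$ bound $\|\Psi(v_r)-\Psi(y)\|$ for all $r$ and all $y\in Y$. An interval $[s,t]$ with $s\ge t_{2^m}$ consists of whole blocks $B_i$ and at most two partial ones. So Lemma 3.3 gives, for $y\in Y$,
$$|Z_{s,t}(y)|\le\sum_{i\ge m}\big(\Gamma_i+\Delta\,w(B_i)\big)+4\Delta\sup_{i\ge m}\rho(B_i),$$
which tends to $0$ as $m\to\infty$. Since $\varepsilon$ is integrable, (4) yields
$$\tfrac12d^2(v_t,y)\le\tfrac12d^2(v_s,y)+(t-s)(F(y)-\min F)+o(1)\tag{7}$$
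as $s\to\infty$, uniformly in $t\ge s$ and $y\in Y$.

For any minimizer $y$, (7) shows that $\limsup_t d(v_t,y)\le\liminf_s d(v_s,y)$. Hence $d(x_n,y)$ converges.

Finally, for large $t$ choose $s\in[t-1,t]$ with $\beta_s\le\int_{t-1}^t\beta$. As $\beta$ is integrable, $\beta_s\to0$ when $t\to\infty$. Then (7) with $y=v_s$ gives $d(v_s,v_t)\to0$. Since $F$ is Lipschitz on bounded sets, $\beta_t\to0$. Thus $F(x_n)\to\min F$, and Lemma 2.2 completes the proof. ∎

*Proof of Theorem 1.2(1).* Identify $\{1,\dots,N\}$ with the standard basis of $K=\mathbb R^N$, and take $\varphi=0$ and $\Psi=(f_1,\dots,f_N)$. Then (A2) implies (A3), and Theorem 1.4 applies. ∎

### 3.3. Necessity of the step size condition

**Lemma 3.4** (Tandori [22]). *If $(\lambda_n)$ is positive, nonincreasing and violates (RM), there is a uniformly bounded orthonormal system $(\phi_n)$ on $[0,1]$ such that $\sum\lambda_n\phi_n$ diverges almost everywhere.*

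*Proof of Theorem 1.2(2).* Take $(\phi_n)$ from Lemma 3.4, say with $|\phi_n|\le M$, and let $U$ be uniform on $[0,1]$. Conditionally on $U$, let $\eta_n\in\{-1,1\}$ be independent with means $\phi_n(U)/M$. Let $\eta$ be a fair sign independent of all these variables.

The signs $\eta\eta_n$ are centered and uncorrelated, hence uniform and pairwise independent. By the two-series theorem, applied conditionally on $U$, the series $\sum\lambda_n(\eta_n-\phi_n(U)/M)$ converges a.s. So $\sum\lambda_n\eta\eta_n$ diverges a.s. Up to adding $x_0$, its partial sums are the iterates for the sampled functions $x\mapsto-\eta\eta_nx$. ∎

For Theorem 1.5, we show that projections onto a suitable convex set can carry a walk with $n$ orthonormal increments a distance of order $\sqrt n\log n$. Let $(e_i)$ be the standard basis of $\ell^2(\mathbb Z)$, and write $P_S$ for the metric projection onto $S$.

**Lemma 3.5.** *There is $c>0$ with the following property. For $n=2^m$ with $m\ge1$, there are $y_0=0,y_1,\dots,y_n\in\ell^2(\mathbb Z)$, with convex hull $S$, such that $\|y_n\|^2\ge c\,m^2n$ and*
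$$P_S(y_{i-1}+ae_i)=y_i\qquad\text{for all }1\le i\le n\text{ and }a\ge1.$$

*Proof.* On $\mathbb Z$, let $T_l(r):=\max\{0,1-2^{-l}|r|\}$ and $h:=\sum_{l=0}^{m-1}(l+1)T_l$. Set $y_i:=\kappa\,(h(\cdot-i)-h)$, with an absolute constant $\kappa>0$ chosen below. Writing $\nabla g(r):=g(r)-g(r-1)$, we have
$$\|T_l\|_1=2^l,\qquad\|\nabla T_l\|_1=2,\qquad\|\nabla T_l\|_\infty=2^{-l}.$$
The functions $h$ and $h(\cdot-n)$ have disjoint supports. Hence $\|y_n\|^2\ge2\kappa^2m^2\|T_{m-1}\|_2^2\ge\kappa^2m^2n/2$.

By the variational characterization of $P_S$, it remains to show that
$$\langle y_i-y_{i-1},y_i-y_j\rangle\le a\,\langle e_i,y_i-y_j\rangle\qquad(0\le j\le n,\ j\ne i).\tag{8}$$
Let $\tau:=i-j$ and $b:=\lfloor\log_2|\tau|\rfloor\le m$. Since $T_l(\tau)=0$ for $l\le b$,
$$\langle e_i,y_i-y_j\rangle=\kappa\,(h(0)-h(\tau))\ge\kappa(b+1)^2/4.$$

As $h$ is even, the left side of (8) equals $\kappa^2\big(\nabla(h*h)(0)-\nabla(h*h)(\tau)\big)$. Expand this in the functions $G:=T_l*\nabla T_{l'}$ with $l\le l'$, whose coefficients are at most $2(l'+1)^2$. The norms listed above give, for every $r\in\mathbb Z$,
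$$|G(0)-G(r)|\le2\min\{2^l,|r|\}\,2^{-l'}.$$
If $l'<b$, then $\tau$ lies outside the support of $G$. Since $G(1)=-G(0)$, we get $|G(0)-G(\tau)|=|G(0)|\le2^{-l'}$. If $l'\ge b$, we use $\min\{2^l,|\tau|\}\le2^{(l+b+1)/2}$.

Summing over $l\le l'$, the left side of (8) is at most
$$C\kappa^2\Big(\sum_{l'<b}(l'+1)^32^{-l'}+\sum_{l'\ge b}(l'+1)^22^{(b-l')/2}\Big)\le C_0\kappa^2(b+1)^2,$$
with absolute constants $C$ and $C_0$. So (8) holds for $\kappa:=1/(4C_0)$. ∎

*Proof of Theorem 1.5.* Put $a_m:=\lambda_{2^{m+1}}$. By monotonicity and the failure of (RM), $\sum m^22^ma_m^2=+\infty$. So there are disjoint finite sets $M_1,M_2,\dots$ of integers with
$$\min M_i\ge2i+4,\qquad2^{-i}\sum_{m\in M_i}m^22^ma_m^2\ge i.$$
Let $N_i:=2^{1+\max M_i}$ and $X:=\bigoplus_{i\ge0}K_i$, where $K_0=\ell^2$ and $K_i=\mathbb R^{N_i^2}$ for $i\ge1$. To sample from $\mu$, choose $i\ge1$ with probability $2^{-i}$, and then a uniformly random basis vector of $K_i$ with a fair sign.

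Call $i$ *good* if both of the following hold:

- No basis vector of $K_i$ occurs twice, up to sign, among $\xi_1,\dots,\xi_{N_i}$.
- For each $m\in M_i$, at least $n_m:=2^{m-i-1}$ of the samples $\xi_{n+1}$ with $2^m\le n<2^{m+1}$ lie in $K_i$.

The first condition fails with probability at most $4^{-i}$. By Chebyshev's inequality, the second fails with probability at most $\sum_{m\ge2i+4}2^{i-m+2}\le2^{-i}$. So a.s. all large $i$ are good. Fix such a sample path.

For good $i$ and $m\in M_i$, embed $\ell^2(\mathbb Z)$ linearly and isometrically in $X$ as follows. Send $e_1,\dots,e_{n_m}$, in order, to the first $n_m$ samples counted in the second condition. Send the remaining basis vectors to basis vectors of $K_0$, using disjoint families for different $m$. The images $H_m$ are mutually orthogonal.

Let $S_m\subseteq H_m$ be $a_m$ times the image of the convex set from Lemma 3.5 for $n=n_m$. Let $S$ consist of the points of $\bigoplus H_m$ whose components lie in the sets $S_m$. Then $S$ is closed and convex, contains $0$, and $P_S$ acts componentwise.

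If $\operatorname{dist}(u,S)\le\lambda$, then $(u-P_Su)/\lambda$ is a subgradient of $\operatorname{dist}(\cdot,S)$ at $P_Su$. By induction, (SPPA) therefore reads
$$x_{n+1}=P_S(x_n+\lambda_n\xi_{n+1}).$$
For $m\in M_i$, all of $\xi_1,\dots,\xi_{N_i}$ are orthogonal to $H_m$ except the $n_m$ selected samples, whose steps are at least $a_m$. Lemma 3.5 thus determines the $H_m$-component of $x_{N_i}$. Since $m-i-1\ge m/2$, every good $i$ satisfies
$$\|x_{N_i}\|^2\ge c\sum_{m\in M_i}a_m^2(m-i-1)^22^{m-i-1}\ge ci/8.\qquad∎$$

### 3.4. Divergence for general integrands

Fix $k\ge2$ and a prime $q>k+1$. Let $\mathcal B$ be the spherical building whose vertices are the proper nonzero subspaces of $\mathbb F_q^{k+1}$ and whose simplices are the flags. For $k=2$, this is the incidence graph of the projective plane, with edges of length $\pi/3$.

We use the following standard facts ([1, Section 4.3] and [10, Appendix to Chapter II.10]). The space $\mathcal B$ is compact and CAT(1). For any basis $v_0,\dots,v_k$, the subspaces spanned by basis vectors form an isometrically embedded copy of the unit sphere of $\{x\in\mathbb R^{k+1}:\sum x_i=0\}$. In this copy, the span of $\{v_i:i\in I\}$ is the direction of $\mathbf 1_I-\frac{|I|}{k+1}\mathbf 1$.

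By Berestovskii's theorem [10, II.3.14], the Euclidean cone $Y_q$ over $\mathcal B$ is a separable Hadamard space. Write $o$ for its apex and $|x|:=d(x,o)$. For $u\in\mathcal B$, the Busemann function of the ray $t\mapsto tu$ is
$$b_u(ru')=-r\cos d_{\mathcal B}(u,u').$$
It is convex and $1$-Lipschitz. We identify $\alpha\in\mathbb F_q^k$ with the vertex spanned by $(1,\alpha)$.

**Lemma 3.6.** *Let $x\in Y_q$.*

1. *The mean of $b_\alpha(x)$ over $\alpha\in\mathbb F_q^k$ is at least $\frac{q-k-1}{kq}|x|$.*
2. *If $H\subset\mathbb F_q^{k+1}$ is a hyperplane containing $(1,\alpha)$, then $b_H(\operatorname{prox}^{b_\alpha}_\lambda(x))\le b_H(x)-\lambda/k$.*

*Proof.* (1) The point $x$ lies in the cone over a complete flag $V_1\subset\dots\subset V_k$. Suppose $(1,\alpha)\notin V_k$. Choose a basis with $V_i=\operatorname{span}(v_0,\dots,v_{i-1})$ and $v_k=(1,\alpha)$. In the corresponding coordinates, $x_0\ge\dots\ge x_k$ and $\sum x_i=0$, which forces $|x|^2\le k(k+1)x_k^2$. Hence
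$$b_\alpha(x)=-x_k\sqrt{(k+1)/k}\ge|x|/k.$$
The remaining $\alpha$ form a fraction at most $1/q$ of $\mathbb F_q^k$, and satisfy $b_\alpha(x)\ge-|x|$. Averaging gives the claim.

(2) Let $\gamma$ be the geodesic ray from $x$ that stays at bounded distance from the ray $t\mapsto t\alpha$ [10, II.8.2]. For $u\in\mathcal B$, the function $b_u(\gamma(t))+t\cos d_{\mathcal B}(u,\alpha)$ is convex and bounded on $[0,\infty)$, hence nonincreasing. Thus
$$b_u(\gamma(\lambda))\le b_u(x)-\lambda\cos d_{\mathcal B}(u,\alpha).\tag{9}$$
With $u=\alpha$, this shows that $b_\alpha+d^2(x,\cdot)/(2\lambda)$ is at most $b_\alpha(x)-\lambda/2$ at $\gamma(\lambda)$. No smaller value is possible, because $b_\alpha$ is $1$-Lipschitz. So $\gamma(\lambda)$ is the proximal point.

Now choose a basis with $v_0=(1,\alpha)$ and $H=\operatorname{span}(v_0,\dots,v_{k-1})$. Its coordinates give $\cos d_{\mathcal B}(H,\alpha)=1/k$, and (9) with $u=H$ is the claim. ∎

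Thus the mean is minimized at the apex, while samples from a common hyperplane drive the iterates away at a fixed speed. Joffe's construction supplies $q$ such samples that are $k$-wise independent.

*Proof of Theorem 1.3.* Let $I_0,I_1,\dots$ be independent with $\mathbb P(I_n=m)=2^{-m}$ for $m\ge1$. For each $m$, the sum $\Sigma_m:=\sum_n\lambda_n\mathbf 1_{\{I_n=m\}}$ is a.s. infinite, because
$$\mathbb E\exp(-\Sigma_m)=\prod_n\big(1-2^{-m}(1-\exp(-\lambda_n))\big)=0.$$
So we can choose primes $q_m>k+1$ such that
$$\sum_{n<q_m}\lambda_n\mathbf 1_{\{I_n=m\}}\ge km\tag{10}$$
holds with probability at least $1-2^{-m}$. Then a.s. (10) holds for all large $m$.

Let $X$ be the $\ell^2$-product of the pointed spaces $(Y_{q_m},o)$, with points $x=(x^m)_m$. It is a separable Hadamard space, and we again write $o$ for its base point. Define
$$E:=\{(m,\alpha):m\ge1,\ \alpha\in\mathbb F_{q_m}^k\},\qquad\mu(m,\alpha):=2^{-m}q_m^{-k},\qquad f((m,\alpha),x):=b_\alpha(x^m).$$
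These functions are convex and $1$-Lipschitz. By Lemma 3.6(1), $o$ is the unique minimizer of $F$.

For each $m$, take $U_{m,0},\dots,U_{m,k-1}$ and $\alpha_{m,n}$ for $n\ge q_m$ uniform in $\mathbb F_{q_m}^k$, with all these variables and the $I_n$ mutually independent. Put
$$\alpha_{m,n}:=\sum_{j<k}n^jU_{m,j}\quad(0\le n<q_m),\qquad\xi_{n+1}:=(I_n,\alpha_{I_n,n}).$$
Since Vandermonde matrices are invertible, each sequence $(\alpha_{m,n})_n$ is uniform and $k$-wise independent. Conditioning on $(I_n)$ shows that the $\xi_n$ are $k$-wise independent with distribution $\mu$.

The vectors $(1,\alpha_{m,n})$ with $n<q_m$ lie in the span of the $k$ vectors $(1,U_{m,0}),(0,U_{m,1}),\dots,(0,U_{m,k-1})$, and hence in a hyperplane $H_m$. The $n$-th proximal step changes only the coordinate $I_n$. So whenever (10) holds, Lemma 3.6(2) gives
$$d(x_{q_m},o)\ge-b_{H_m}(x^m_{q_m})\ge-b_{H_m}(x_0^m)+m\ge m-d(x_0,o).$$
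Hence a.s. $(x_n)$ is unbounded for every $x_0$. ∎

**Remark 3.7.** Let $X$ be a separable Hilbert space, let each $f(e,\cdot)$ be $1$-Lipschitz, and let $z$ minimize $F$. If $\lambda_n=(n+1)^{-a}$ with $3/4<a\le1$, then pairwise independent samples give a.s. bounded iterates.

Indeed, by [11, Theorem 2.7.2] there is a measurable selection $g(e)\in\partial f(e,z)$ with mean zero. By the Hilbert space valued Rademacher–Menshov theorem [18], the tails $G_n:=\sum_{i\ge n}\lambda_ig(\xi_{i+1})$ exist and tend to $0$ a.s. Lemma 2.1 gives
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\langle G_n-G_{n+1},x_{n+1}-z\rangle$$
and $\|x_{n+1}-x_n\|\le2\lambda_n$. So $\|x_n-z\|^2-2\langle G_n,x_n-z\rangle$ increases by at most $4\lambda_n\|G_n\|$ in step $n$. These bounds are a.s. summable, because $\lambda_n\mathbb E\|G_n\|=O(n^{1/2-2a})$.
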